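# Inversion-based Estimation of Switching Faults in Non-minimum Phase MIMO Systems: The Critical Switching Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study fault estimation for detectable, left-invertible discrete-time linear systems whose zeros may lie on or outside the unit circle. The fault obeys a known linear recursion, such as that of a constant or a ramp, except at unknown switches. Any $T$ consecutive samples contain at most $b+\rho T$ switches. We compute a number $\delta$ from the non-minimum phase zero dynamics. The fault can be asymptotically reconstructed for every $b$ if and only if $\rho<\delta/2$ and no non-minimum phase zero is a mode of the recursion. In that case an explicit estimator needs only the inherent delay of the plant, and its error is bounded by a multiple of the noise plus a decaying initial term, whatever the size of the switches. For independent switch amplitudes with uniformly bounded densities, the critical rate for noise-free almost sure reconstruction is $\delta$. Below $\delta/2$, with strictly stationary zero-mean noise and no zero at $z=1$, the estimator can be made asymptotically unbiased away from the switches. For a non-minimum phase plant, no linear filter with finite delay attains our error bound on a class that contains the single pulses.

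## 1. Introduction

Fault-tolerant control needs the size of a fault as well as its detection, and system inversion is a direct way of computing it. Inversion with a known initial state goes back to Sain and Massey [2]. With an unknown initial state, an arbitrary input can be asymptotically reconstructed only for minimum phase systems; see [3], and [4], [5] for dead-beat and data-driven versions. Preview-based methods [6], [7] approximate the input when there are zeros outside the unit circle. Their accuracy is paid for by delay, and zeros on the circle are excluded.

These zeros can be handled by restricting the input. Naderi and Khorasani [1, Theorems 4–6] give asymptotically unbiased filters for a step or a ramp. Their filters have a delay of at least twice the system order, require a suitable rotation matrix, and exclude a zero at $z=1$. Polynomial fault models can also be included by state augmentation, as in [8]. Recently, Breukelman and Sandberg [9] showed, in a data-driven setting, that inputs of known period can be reconstructed from periodic outputs exactly when no zero lies at one of their frequencies. In these results, exactness requires the input to remain one solution of a fixed recursion. Poe, Mallada and Vidal [10] characterize invertibility from zero initial state when few channels are active at each instant, and mention detectability under sparsity as a direction for further work.

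Actual faults appear, change level or slope, and disappear. This paper treats inputs that do so infinitely often, at unknown times and by arbitrary amounts.

*First*, we find the exact switching rate below which reconstruction is possible (Theorem 1). Below this rate, a switch causes no transient in our error bound, and the delay is the least possible. No rotation matrix is needed. Plants with a zero at $z=1$ are included: for them we recover intermittent faults, and the jumps of piecewise constant faults.

*Second*, the critical rate doubles when the switch amplitudes are independent with uniformly bounded densities (Theorem 2).

*Third*, we extend the unbiasedness conclusion of [1] to all times that are not shortly after a switch (Theorem 3). Here we assume strictly stationary noise, for example i.i.d. or Gaussian white noise, whereas [1] specifies only two moments. We also show that the estimator has to be nonlinear, and that uniform unbiasedness through the switches is incompatible with bounded variance (Theorem 4).

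Several ideas are borrowed. The factor two between erasures and errors is standard in secure estimation [11], and error bounds independent of outlier size appear in [12]. The role of eigenvalue ratios that are roots of unity is known for observability under data loss [13]–[15], and [14] uses Skolem's theorem. Our regression step is a continuous variant of least median of squares [16]. Doubling of a threshold for random amplitudes is familiar in analog compression [17]. What we add is the reduction of inversion to a robust regression on the non-minimum phase zero dynamics, the resulting exact thresholds with an explicit window length, and the bias analysis.

Sections 2 and 3 give the problems and the notation. Section 4 treats input estimation and Section 5 fault estimation. Section 6 contains examples. The proofs are in the appendices.

## 2. Problem Statement

### 2.1 Problem 1: Estimation of a switching input

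Consider, for $k\ge0$,

$$
\mathbf S:\quad x(k+1)=Ax(k)+Bu(k)+w(k),\qquad y(k)=Cx(k)+Du(k)+v(k),\tag{1}
$$

with $x\in\mathbb R^n$, $u\in\mathbb R^m$ and $y\in\mathbb R^l$. The matrices are known, and $x(0)$ is an unknown deterministic vector. The noise $\omega=(w,v)$ is an arbitrary sequence unless stated otherwise.

**Assumption A.**

1. The pair $(C,A)$ is detectable.
2. $\mathbf S$ is left invertible: $M_R(z)=\begin{bmatrix}zI-A&-B\\ C&D\end{bmatrix}$ has rank $n+m$ for some $z$.

The second condition is needed even for steps. If $M_R(1)$ has a kernel, then by detectability some nonzero constant input produces zero output.

Fix a real polynomial $a(z)=z^r+a_1z^{r-1}+\dots+a_r$ with $r\ge0$. The *innovation* of $u$ is

$$
g(k)=u(k)+a_1u(k-1)+\dots+a_ru(k-r),\qquad k\ge r.\tag{2}
$$

**Definition 1.** A *switch* is a pair $(k,i)$ with $g_i(k)\ne0$. For $\rho,b\ge0$, a set of such time–channel pairs is *$(\rho,b)$-sparse* if every interval of $T$ consecutive times contains at most $b+\rho T$ of them. The class $\mathcal U(\rho,b)$ consists of the inputs whose switches form such a set.

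This is an average dwell-time condition [18]. The choices $a=z-1$ and $a=(z-1)^2$ give piecewise constant and piecewise linear inputs. The choice $a=z^T-1$ gives piecewise periodic inputs, and $a=1$ gives intermittent inputs of any waveform. The inputs of [1] and [9] have $\rho=0$.

The problem is to estimate $u\in\mathcal U(\rho,b)$ from $y$, knowing $a$, $\rho$ and $b$. An *estimator with delay $d'$* is a sequence of measurable maps $(y(0),\dots,y(k+d'))\mapsto\hat u(k)$.

### 2.2 Problem 2: Estimation of a switching fault

Consider

$$
\mathbf S^f:\quad\begin{aligned}x(k+1)&=Ax(k)+Bu(k)+Lf(k)+w(k),\\ y(k)&=Cx(k)+Du(k)+Ef(k)+v(k),\end{aligned}\tag{3}
$$

where $u$ is known. The fault $f\in\mathcal U(\rho,b)$, with values in $\mathbb R^p$, is to be estimated.

**Assumption B.** The system $(A,L,C,E)$ satisfies Assumption A.

## 3. Notations

An *invariant zero* is a number $\lambda$ with $\operatorname{rank}M_R(\lambda)<n+m$. It is *non-minimum phase* (NMP) if $|\lambda|\ge1$.

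For a vector $\mathbf h$, we write $|\mathbf h|$ for its maximum norm, $|\mathbf h|_{[j]}$ for its $j$-th largest absolute entry, and $\operatorname{wt}(\mathbf h)$ for the number of its nonzero entries. The letter $c$ denotes constants that depend only on the plant, on $a$ and on the design parameters.

Let $\mathbf D_j$ be the block lower triangular Toeplitz matrix with first block column $\operatorname{col}(D,CB,\dots,CA^{j-1}B)$. Left invertibility is equivalent to solvability of $K\mathbf D_j=[\,I_m\ \ 0\,]$ for some $j\le n$ ([2]; see also [5, Lemma 1]). The least such $j$ is the *inherent delay* $d$. Fix a solution $K$ for $j=d$, and put

$$
\begin{gathered}
\mathbf Y(k)=\operatorname{col}(y(k),\dots,y(k+d)),\qquad F=-K\operatorname{col}(C,CA,\dots,CA^d),\\
\bar A=A+BF,\qquad \bar C=C+DF.
\end{gathered}\tag{4}
$$

## 4. The Proposed Inversion-based Input Estimation

We first use a stable linear filter to find the input on a moving window, up to one unknown vector of the NMP zero dynamics. We then find that vector by a regression in which the switches are the outliers. Assumption A holds throughout this section.

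### 4.1 The minimum phase part

Let the columns of $V\in\mathbb R^{n\times\nu}$ be a basis of the part of the unobservable subspace of $(\bar C,\bar A)$ that belongs to eigenvalues $|\lambda|\ge1$. Define $Z$ and $H$ by $\bar AV=VZ$ and $H=FV$.

**Lemma 1.**

(a) The unobservable eigenvalues of $(\bar C,\bar A)$ are the invariant zeros. Hence the eigenvalues of $Z$ are the NMP zeros.

(b) The pair $(H,Z)$ is observable. For $\zeta\neq0$, the input $HZ^k\zeta$ does not tend to zero, and from $x(0)=V\zeta$ it gives zero noise-free output.

(c) There are matrices $J$ and $W$ such that, with $A_J=\bar A-J\bar C$ and $\Pi=I-VW$, we have $WV=I$ and $WA_J=ZW$, and $A_s=\Pi A_J=A_J\Pi$ is Schur stable.

*Proof.* See Appendix A.

Fix $\alpha<1$ larger than the spectral radius of $A_s$. Errors will be compared with

$$
\varepsilon(k)=\alpha^k|x(0)|+\sum_{j=0}^{k+d}\alpha^{k+d-j}|\omega(j)|,\tag{5}
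$$

which does not involve the input.

Define $R$ by $R\mathbf Y(k)=BK\mathbf Y(k)+J\big(y(k)-DK\mathbf Y(k)\big)$. Multiplying the stacked output equation by $K$, and substituting the result into (1), gives

$$
u(k)=K\mathbf Y(k)+Fx(k)+\omega_1(k),\qquad x(k+1)=A_Jx(k)+R\mathbf Y(k)+\omega_2(k).\tag{6}
$$

Here $\omega_1(k)$ and $\omega_2(k)$ are fixed linear functions of $\omega(k),\dots,\omega(k+d)$. We run the stable filter

$$
\hat x(k+1)=A_s\hat x(k)+\Pi R\mathbf Y(k),\qquad\hat x(0)=0.\tag{7}
$$

Choose a window length $N\geq1$, and let $k_0=N+r-1$. At time $k\ge k_0$ put $t=k-k_0$. For $0\le j\le k_0$, define the *auxiliary input*

$$
u_k^{aux}(j)=K\mathbf Y(t+j)+F\hat x(t+j)+H\sum_{i=0}^{j-1}Z^{j-1-i}WR\mathbf Y(t+i).\tag{8}
$$

It uses outputs only up to time $k+d$.

**Lemma 2.** For every input,

$$
u(t+j)=u_k^{aux}(j)+HZ^jWx(t)+\eta_k(j),\qquad0\le j\le k_0,\tag{9}
$$

where $\eta_k$ depends only on $x(0)$ and the noise, and $|\eta_k|\le c\,\varepsilon(k)$.

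*Proof.* See Appendix A.

For a minimum phase system $\nu=0$, and Lemma 2 solves Problem 1.

### 4.2 Non-minimum phase systems

Let $\Phi_N=\operatorname{col}(H,HZ,\dots,HZ^{N-1})$, and let $\mathcal X=\operatorname{im}a(Z)$, which is $Z$-invariant. Apply the recursion (2) to (9) and stack the $N$ results. With $\mathbf g(k)=\operatorname{col}(g(k-N+1),\dots,g(k))$, we obtain

$$
\mathbf g(k)=\mathbf g^{aux}(k)+\Phi_N\xi(k)+\boldsymbol\eta(k),\qquad \xi(k)=a(Z)Wx(t)\in\mathcal X.\tag{10}
$$

Here $\mathbf g^{aux}(k)$ and $\boldsymbol\eta(k)$ are the stacked innovations of $u_k^{aux}$ and $\eta_k$. Since $\mathbf g(k)$ is sparse, what matters is how sparse $\Phi_N\xi$ can be.

**Definition 2.** The *density of the zero dynamics* is

$$
\delta=\inf_{0\ne\xi\in\mathcal X}\ \limsup_{N\to\infty}\frac{\operatorname{wt}(\Phi_N\xi)}N,\tag{11}
$$

with $\delta=\infty$ if $\mathcal X=\{0\}$. For $\mathcal X\neq\{0\}$ we also put $\Delta_N=\min_{0\ne\xi\in\mathcal X}\operatorname{wt}(\Phi_N\xi)$.

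Let $q$ be the least common multiple of the orders of those ratios of NMP zeros that are roots of unity. Let $\kappa\le\nu/2$ be the number of distinct conjugate pairs of non-real NMP zeros.

**Lemma 3.** Suppose $\mathcal X\ne\{0\}$.

(a) We have $1/\nu\le\delta\le m$ and

$$
\delta=\frac1q\min\big\{\operatorname{wt}(\Phi_q\xi):\ \xi\in\mathcal X+\mathrm i\mathcal X\text{ is an eigenvector of }Z^q\big\}.\tag{12}
$$

For some nonzero $\xi^*\in\mathcal X$, the support of $k\mapsto HZ^k\xi^*$ is $(\delta,mq)$-sparse.

(b) For every integer $P\ge2$ there is an $N$ with

$$
P\le N\le(2P)^{\kappa+1},\qquad\Delta_N\ge\delta N\Big(1-\frac{\nu-1}P\Big).\tag{13}
$$

*Proof.* See Appendix B.

If $q=1$ and $a(Z)$ is invertible, then $\delta$ is the least number of nonzero entries in an input direction of an NMP zero. For a single input it then equals $1$.

We now define the regression. Fix an integer $s$ with $0\le s<\Delta_N$. Call a set $I$ of $\dim\mathcal X$ row indices a *basis* if $\xi\mapsto(\Phi_N\xi)_I$ is injective on $\mathcal X$. For $\mathbf h\in\mathbb R^{mN}$ and a basis $I$, let $\xi_I\in\mathcal X$ solve $(\mathbf h+\Phi_N\xi_I)_I=0$. Put $\mu_I=|\mathbf h+\Phi_N\xi_I|_{[s+1]}$ and $\mu=\min_I\mu_I$, and define

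$$
\Psi(\mathbf h)=\frac{\sum_I\beta_I\xi_I}{\sum_I\beta_I},\qquad
\beta_I=\begin{cases}\max(2\mu-\mu_I,0),&\mu>0,\\ \mathbf 1\{\mu_I=0\},&\mu=0.\end{cases}\tag{14}
$$

**Lemma 4.** For $\xi\in\mathcal X$ we have $\Psi(\mathbf h-\Phi_N\xi)=\Psi(\mathbf h)+\xi$. Moreover, let $\mathbf h=\mathbf h^\circ+\mathbf h'$, where $\mathbf h^\circ$ is supported in a set $S$ of at most $s$ indices.

(a) If $\Delta_N>2s$, then $|\Psi(\mathbf h)|\le c|\mathbf h'|$, and $\Psi$ is continuous.

(b) If $\Delta_N>s+1$, there is a finite family of linear forms, independent of $\mathbf h$ and $S$, with the following property. Either $|\Psi(\mathbf h)|\le c|\mathbf h'|$, or $|\ell(\mathbf h^\circ)|\le c|\mathbf h'|$ for a form $\ell$ of the family that has coefficient $1$ at some index of $S$.

*Proof.* See Appendix C.

The proposed estimator has delay $d$ and is given by

$$
\mathbf S^{inv}:\quad\begin{cases}
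\hat\xi(k)=\Psi(\mathbf g^{aux}(k)),\\
\hat g(k)=\text{last block of }\ \mathbf g^{aux}(k)+\Phi_N\hat\xi(k),\\
\hat u(k)=u_k^{aux}(k_0)+HZ^{k_0}a(Z)^{-1}\hat\xi(k).
\end{cases}\tag{15}
$$

The last line is used only under the following condition, which says that $a(Z)$ is invertible.

**Condition (R).** No NMP zero is a root of $a$.

When $\delta=\infty$, we take $N=1$, $s=0$ and $\Psi=0$ in place of the parameter choices below.

**Theorem 1.** Let Assumption A hold.

(i) Suppose $\rho<\delta/2$. Take an integer $P\ge2$ with
$$P>\frac{\delta(\nu-1)+2b}{\delta-2\rho},$$
take $N$ from (13), and let $s=\lfloor b+\rho N\rfloor$. Then for every input, initial state and noise, and all $k\ge k_0$,

$$
|\hat g(k)-g(k)|\le c\big(\varepsilon(k)+|\mathbf g(k)|_{[s+1]}\big).\tag{16}
$$

Under (R), the same bound holds for $|\hat u(k)-u(k)|$. In particular, under (R),

$$
|\hat u(k)-u(k)|\le c\,\varepsilon(k)\qquad\text{for all }u\in\mathcal U(\rho,b).\tag{17}
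$$

(ii) Suppose $\rho\ge\delta/2$ and $b\ge mq$. Then there are two noise-free trajectories with inputs $u_1,u_2\in\mathcal U(\rho,b)$ and identical outputs, such that neither $u_1-u_2$ nor $g_1-g_2$ tends to zero. If (R) fails, there are two trajectories with inputs in $\mathcal U(0,0)$ and identical outputs such that $u_1-u_2\not\to0$.

(iii) If $b\ge md$, no estimator with delay $0\le d'<d$ satisfies (17) from some fixed time on.

*Proof.* See Appendix D.

Thus $u$ can be asymptotically reconstructed on $\mathcal U(\rho,b)$ for every $b$ **if and only if $\rho<\delta/2$ and (R) holds**. The obstruction in (ii) applies even to estimators that see the whole output record. The bound (16) also covers inputs that follow the recursion only approximately between switches.

**Remark 1.** Each step examines at most $(mN)^\nu$ bases. For fixed $\nu$, this is polynomial in $m$, $b$ and $1/(\delta-2\rho)$. The constant $c$ can be large, because (8) contains powers of $Z$. We do not claim that it is optimal.

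### 4.3 Random switch amplitudes

The two inputs in Theorem 1(ii) have carefully matched amplitudes. Call a random input *$(\rho,b,\Theta)$-admissible* if:

- its first $r$ values are deterministic;
- $g$ vanishes outside an unknown deterministic $(\rho,b)$-sparse set;
- the entries of $g$ on that set are mutually independent, are independent of the noise as a family, and have densities bounded by $\Theta$.

**Theorem 2.** Let Assumption A and (R) hold.

(i) Suppose $\rho<\delta$. Take an integer $P\ge2$ with $P>(\delta(\nu-1)+b+1)/(\delta-\rho)$, take $N$ from (13), and let $s=\lfloor b+\rho N\rfloor$. For every admissible input and all $k\ge k_0$,

$$
\Pr\big\{|\hat u(k)-u(k)|>c\,\varepsilon(k)\big\}\le c\,\Theta\,\mathbb E\,\varepsilon(k).
$$

Without noise, $|\hat u(k)-u(k)|=O(\alpha^k)$ almost surely.

(ii) If $\rho\ge\delta$ and $b\ge mq$, no estimator achieves $\hat u(k)-u(k)\to0$ in probability for all initial states and admissible inputs, even without noise.

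*Proof.* See Appendix E.

### 4.4 Unbiased estimation

Suppose that $z=1$ is not an invariant zero. This follows from (R) when $a(1)=0$. Appendix F constructs matrices $\Lambda_j,\Gamma_j$ such that, for every input and $k\geq n$,

$$
\sum_{j=0}^n\Lambda_jy(k-j)=\sum_{j=0}^n\Gamma_ju(k-j)+\omega_3(k),\qquad\sum_{j=0}^n\Gamma_j=I,\tag{18}
$$

where $\omega_3(k)$ is linear in $\omega(k-n),\dots,\omega(k)$. For $k\ge k_0+n$, define the corrected estimate

$$
\tilde u(k)=\hat u(k)+\sum_{j=0}^n\big(\Lambda_jy(k-j)-\Gamma_j\hat u(k-j)\big).\tag{19}
$$

**Theorem 3.** Assume the hypotheses of Theorem 1(i), Condition (R), and that $z=1$ is not an invariant zero. Then $\tilde u$ has delay $d$ and satisfies (17).

Suppose also that the noise is strictly stationary, integrable and of zero mean. Then there is a sequence $\gamma_k\to0$, independent of the deterministic input $u$, such that
$$|\mathbb E\,\tilde u(k)-u(k)|\le\gamma_k$$
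whenever $u$ has no switch at the times $k-N-n+1,\dots,k$.

*Proof.* See Appendix F.

With $a=(z-1)^2$, this gives the conclusions of [1, Theorems 4 and 5] under stationary noise, for every plant satisfying Assumption A that has no zero at $1$. The delay is $d\le n$ rather than at least $2n$.

The next result shows that neither the nonlinearity nor the exception near switches can be removed.

**Theorem 4.** Let Assumption A hold, let $\mathbf S$ have an NMP zero, and let $b\ge r+1$.

(i) No linear estimator with finite delay, time-varying or not, satisfies (17) from some fixed time on.

(ii) Let $\mathbf S$ be minimal, $x(0)=0$, $w=0$, and let the $v(k)$ be i.i.d. $\mathcal N(0,I)$. No estimator with finite delay satisfies both $\sup_k\mathbb E|\hat u(k)|^2<\infty$ for $u=0$ and
$$\sup_{u\in\mathcal U(\rho,b)}|\mathbb E\,\hat u(k)-u(k)|\to0 .$$

*Proof.* See Appendix G.

## 5. The Proposed Inversion-based Fault Estimation

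Carry out the construction of Section 4 for $(A,L,C,E)$. In (7) and (8), replace $\mathbf Y(k)$ by
$$\mathbf Y^f(k)=\mathbf Y(k)-\mathbf D_d\operatorname{col}(u(k),\dots,u(k+d)),$$
and replace $R\mathbf Y(k)$ by $R\mathbf Y^f(k)+Bu(k)$. Here $d$ is the inherent delay of the fault channel, while $\mathbf D_d$ is still formed from $(A,B,C,D)$.

**Theorem 5.** Under Assumption B, Theorems 1–4 hold for the fault $f$, with $(B,D,m)$ replaced by $(L,E,p)$.

*Proof.* After these replacements, (6) holds with $f$ in place of $u$. So does (18), once the known contribution of $u$ is subtracted from its left side. The error equations are therefore unchanged. For the negative statements take $u=0$. ∎

## 6. Three Case Studies

**A zero outside the unit circle.** The first example of [1] is $G(z)=(z-1.5)/(z-0.5)$. Here $d=0$ and $\delta=1$, so the critical rates for piecewise constant inputs are $1/2$ in Theorem 1 and $1$ in Theorem 2. With $N=3$ and $s=1$, the three bases give these candidates for $u(k)$:

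$$
\begin{aligned}
&-2y(k)+y(k-1),\\
&y(k)-3.5\,y(k-1)+1.5\,y(k-2),\\
&y(k)+y(k-1)-5.25\,y(k-2)+2.25\,y(k-3).
\end{aligned}
$$

Without noise they are exact when there is no jump at time $k$, $k-1$ and $k-2$, respectively. If jumps are at least three samples apart, two of them are always exact, so their median can replace (14). It reproduces the input for all $k\ge3$, including at the jumps. If $w=0$ and $|v(k)|\le\sigma$, its error is at most $9.5\sigma$.

**Zeros on the unit circle.** The third example of [1] is $G(z)=(z+1)(z^2+1)/z^4$. Its zero-output inputs are the 4-periodic sequences whose sum over a period is zero. The sparsest nonzero ones have two nonzero entries per period, so $\delta=1/2$. For piecewise polynomial faults of any fixed degree, the two critical rates are $1/4$ and $1/2$.

**A zero at $z=1$.** Let $G(z)=(z-1)(z-2)/z^2$, a plant excluded in [1]. For $a=1$, Condition (R) holds and $\delta=1$. An intermittent fault of any waveform is therefore recovered if it is active at a rate $\rho<1/2$. For $a=z-1$, the space $\mathcal X$ is the eigenspace of the zero $2$, and again $\delta=1$. The jumps of a piecewise constant fault are recovered for $\rho<1/2$, although its level cannot be.

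## 7. Conclusion

For detectable, left-invertible plants, the number $\delta$ determines how often a fault may depart from its model and still be reconstructed. When no NMP zero is a mode of the model, the critical rate is $\delta/2$ for arbitrary amplitudes and $\delta$ for independent amplitudes with uniformly bounded densities. Both are approached with the inherent delay of the plant. We have not determined the best noise gain for a given delay, or whether the cost can be made polynomial in $\nu$.

## Appendix A: Proofs of Lemmas 1 and 2

**Lemma 1(a).** Every noise-free trajectory satisfies $u(k)=K\mathbf Y(k)+Fx(k)$. Hence the zero-output trajectories are exactly those with $u=Fx$ and $x(0)$ in the unobservable subspace of $(\bar C,\bar A)$.

A nonzero kernel vector $(x,u)$ of $M_R(\lambda)$ gives the zero-output trajectory $\lambda^k(x,u)$. Thus $u=Fx$, $x\ne0$, $\bar Ax=\lambda x$ and $\bar Cx=0$. Conversely, such an $x$ gives the kernel vector $(x,Fx)$.

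**Lemma 1(b).** The zero-output claim was just shown. If $Z\zeta=\lambda\zeta$ and $H\zeta=0$ with $\zeta\ne0$, then $x=V\zeta$ satisfies $Ax=\lambda x$ and $Cx=0$. Since $|\lambda|\ge1$, this contradicts detectability. So $(H,Z)$ is observable.

By observability, $HZ^k\zeta\to0$ implies $Z^k\zeta\to0$. The complex vectors with the latter property form a $Z$-invariant subspace that contains no eigenvector. Hence $\zeta=0$.

**Lemma 1(c).** Choose $J$ to stabilize the observable part of $(\bar C,\bar A)$. On the unobservable subspace, $A_J$ equals $\bar A$. Therefore $\operatorname{im}V$ is the spectral subspace of $A_J$ for $|\lambda|\ge1$. Writing the corresponding spectral projector as $VW$ gives all the claims. ∎

**Lemma 2.** Put $e=\Pi x-\hat x$ and $\zeta=Wx$, so that $x=\hat x+e+V\zeta$. By (6) and (7),

$$
e(k+1)=A_se(k)+\Pi\omega_2(k),\qquad\zeta(k+1)=Z\zeta(k)+WR\mathbf Y(k)+W\omega_2(k).
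$$

Solve the second equation from time $t$ and substitute into the first equation of (6). This gives (9) with

$$
\eta_k(j)=\omega_1(t+j)+Fe(t+j)+H\sum_{i=0}^{j-1}Z^{j-1-i}W\omega_2(t+i).
$$

Now solve for $e$ from $e(0)=\Pi x(0)$, and write $\bar\omega=(\omega_1,\omega_2)$. We obtain

$$
\eta_k=MA_s^{k-k_0}\Pi x(0)+\sum_{i=0}^kM_i\,\bar\omega(k-i),\qquad\|M_i\|\le c\,\alpha^i,\tag{20}
$$

with $M$ and $M_i$ independent of $k$. The bound follows. ∎

## Appendix B: Proof of Lemma 3

**(a)** We use the Skolem–Mahler–Lech theorem [19] in the following form. Suppose that the characteristic roots of a complex linear recurrence are nonzero, and that no ratio of two distinct roots is a root of unity. Then each solution is identically zero or has finitely many zeros.

Let $\delta'$ be the right side of (12), attained at $\xi$. The support of $HZ^k\xi$ is $q$-periodic, with $q\delta'$ pairs per period. Let $\xi^*$ be a nonzero one among $\operatorname{Re}\xi$ and $\operatorname{Im}\xi$. The support of $HZ^k\xi^*$ lies in the same periodic set. Hence $\delta\le\delta'$, and any $T$ consecutive times contain at most $q\delta'\lceil T/q\rceil\le\delta'T+mq$ of its pairs.

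Conversely, take any nonzero $\xi\in\mathcal X$. Consider the $mq$ sequences $k\mapsto(HZ^{j+qk}\xi)_i$, where $0\le j<q$ and $1\le i\le m$. The complex span of the vectors $Z^{qk}\xi$ contains an eigenvector $\xi'$ of $Z^q$. If the sequence indexed by $(j,i)$ vanishes identically, then $(HZ^j\xi')_i=0$. So at least $q\delta'$ of the sequences are not identically zero.

By the choice of $q$, no ratio of distinct eigenvalues of $Z^q$ is a root of unity. Each of these sequences therefore has finitely many zeros, and $\delta\ge\delta'$.

Finally, $(H,Z)$ is observable and $Z$ is invertible, so $HZ^k\xi$ cannot vanish at $\nu$ consecutive times. Thus $\delta\ge1/\nu$. The bound $\delta\le m$ is immediate.

**(b)** Choose one zero $\lambda_j$ from each non-real conjugate pair. Apply Dirichlet's simultaneous approximation theorem to the $\kappa$ numbers $\arg(\lambda_j^2)/2\pi$, with accuracy $1/(2P)$. It gives a positive even integer $\tau\le2(2P)^\kappa$ such that every eigenvalue of $Z^\tau$ has argument in $(-\pi/P,\pi/P)$. The principal logarithm $\Omega$ of $Z^\tau$ is then real, and its eigenvalues have imaginary parts in that interval. Put $N=\tau P$.

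Fix a nonzero $\xi\in\mathcal X$. For $0\le j<\tau$ and $1\le i\le m$, the real analytic function
$$\phi_{j,i}(t)=(HZ^je^{t\Omega}\xi)_i$$
equals $(HZ^{j+\tau t}\xi)_i$ at integers $t\geq0$. By (11), at least $\delta\tau$ of these functions are not identically zero. We show that each such function $\phi$ has at most $\nu-1$ zeros in $[0,P-1]$, by Pólya's factorization argument [20].

The function $\phi$ is annihilated by the characteristic polynomial of $\Omega$ evaluated at $\partial=d/dt$. The real irreducible factors of this operator can be written as

$$
\partial-\sigma=e^{\sigma t}\,\partial\,e^{-\sigma t},\qquad(\partial-\sigma)^2+\theta^2=e^{\sigma t}\chi^{-1}\,\partial\,\chi^2\,\partial\,\chi^{-1}e^{-\sigma t},
$$

where $\chi(t)=\cos\big(\theta(t-\tfrac{P-1}2)\big)$. Since $|\theta|<\pi/P$, the function $\chi$ is positive on $[0,P-1]$. Hence there are smooth positive functions $p_1,\dots,p_\nu$ on this interval such that the recursion $\phi_0=\phi$, $\phi_h=\partial(p_h\phi_{h-1})$ ends with $\phi_\nu=0$.

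Suppose that $\phi$ has $\nu$ distinct zeros in the interval. By Rolle's theorem, $\phi_h$ has at least $\nu-h$ zeros. Then, successively for $h=\nu,\dots,1$, the function $p_h\phi_{h-1}$ is constant and has a zero. Thus $\phi\equiv0$, a contradiction.

Consequently $\operatorname{wt}(\Phi_N\xi)\ge\delta\tau(P-\nu+1)$, which is (13). ∎

## Appendix C: Proof of Lemma 4

Replacing $\mathbf h$ by $\mathbf h-\Phi_N\xi$ adds $\xi$ to every $\xi_I$ and leaves every $\mu_I$ unchanged. This proves the first claim.

Regard the rows of $\Phi_N$ as linear forms on $\mathcal X$. If fewer than $\Delta_N$ rows are deleted, the remaining rows define an injective map. There are finitely many such maps, so their left inverses are bounded by one constant.

In particular, the rows outside $S$ contain a basis. Choose one, $I_0$, whose determinant in fixed coordinates on $\mathcal X$ has the largest absolute value. By Cramer's rule, every row outside $S$ is a combination of the rows in $I_0$ with coefficients in $[-1,1]$. Since $(\Phi_N\xi_{I_0})_{I_0}=-\mathbf h'_{I_0}$, we get
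$$|(\mathbf h+\Phi_N\xi_{I_0})_j|\le(\nu+1)|\mathbf h'|\qquad(j\notin S).$$
Hence $\mu\le(\nu+1)|\mathbf h'|$.

Every basis $I$ with $\beta_I>0$ has $\mu_I\le2\mu$. For such an $I$ there is therefore a set $I'$ of $mN-s$ rows with

$$
|(\mathbf h^\circ+\Phi_N\xi_I)_j|\le(2\nu+3)|\mathbf h'|\qquad(j\in I').\tag{21}
$$

**(a)** The set $I'\setminus S$ omits at most $2s<\Delta_N$ rows, and $\mathbf h^\circ$ vanishes on it. So (21) gives $|\xi_I|\le c|\mathbf h'|$. The same bound holds for the convex combination $\Psi(\mathbf h)$.

The functions $\xi_I$ and $\mu_I$ are continuous, so $\Psi$ is continuous wherever $\mu>0$. Suppose instead that $\mu_I(\mathbf h)=0$ for some $I$. Then $\mathbf h+\Phi_N\xi_I(\mathbf h)$ has at most $s$ nonzero entries. The first claim and the bound just proved give $|\Psi(\mathbf h+\mathbf h'')-\xi_I(\mathbf h)|\le c|\mathbf h''|$ for all $\mathbf h''$. Thus $\Psi$ is continuous at $\mathbf h$ as well.

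**(b)** For each set $I'$ of $mN-s$ rows and each $i\in I'$, the set $I'\setminus\{i\}$ omits $s+1<\Delta_N$ rows. So row $i$ is a combination of the other rows in $I'$. Fix a form $\ell_{I',i}$ that is supported in $I'$, has coefficient $1$ at $i$, and vanishes on $\Phi_N\mathcal X$. These forms make up the family.

If $I'\cap S=\emptyset$ for every basis of positive weight, then (21) gives $|\Psi(\mathbf h)|\le c|\mathbf h'|$. Otherwise take $i\in I'\cap S$ for one such basis. Applying $\ell_{I',i}$ to the vector in (21) gives $|\ell_{I',i}(\mathbf h^\circ)|\le c|\mathbf h'|$. ∎

## Appendix D: Proof of Theorem 1

**(i)** By (10) and Lemma 4, $\hat\xi(k)-\xi(k)=\Psi(\mathbf g(k)-\boldsymbol\eta(k))$. Therefore

$$
\begin{aligned}
\hat g(k)-g(k)&=\text{last block of }\ \Phi_N\Psi(\mathbf g(k)-\boldsymbol\eta(k))-\boldsymbol\eta(k),\\
\hat u(k)-u(k)&=HZ^{k_0}a(Z)^{-1}\Psi(\mathbf g(k)-\boldsymbol\eta(k))-\eta_k(k_0),
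\end{aligned}\tag{22}
$$

where the second line assumes (R). If $\delta=\infty$, then $\Psi=0$ and Lemma 2 finishes the proof. Otherwise, (13) gives

$$
\Delta_N-2\rho N\ge\frac NP\big((\delta-2\rho)P-\delta(\nu-1)\big)>2b,
$$

so $\Delta_N>2s$. Apply Lemma 4(a) to $\mathbf h=\mathbf g(k)-\boldsymbol\eta(k)$, with $\mathbf h^\circ$ consisting of the $s$ entries of $\mathbf g(k)$ of largest absolute value. Then $|\mathbf h'|\le|\mathbf g(k)|_{[s+1]}+c\,\varepsilon(k)$, and both bounds follow from (22). For $u\in\mathcal U(\rho,b)$ we have $\operatorname{wt}(\mathbf g(k))\le s$, which gives (17).

**(ii)** Choose $\zeta$ with $a(Z)\zeta=\xi^*$, and put $u^\circ(k)=HZ^k\zeta$. Its innovation is $g^\circ(k)=HZ^{k-r}\xi^*$. By Lemma 1(b), neither sequence tends to zero.

List the switches of $u^\circ$ by time and then by channel, and assign them alternately to two sets. In any $T$ consecutive times, each set has at most
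$$(\delta T+mq+1)/2\le\rho T+b$$
elements. Write $g^\circ=g_1-g_2$, with $g_1$ and $g_2$ supported in these two sets.

Let $u_2$ be an input with innovation $g_2$, and let $u_1=u_2+u^\circ$, which has innovation $g_1$. Both lie in $\mathcal U(\rho,b)$. By Lemma 1(b), $u_1$ from $x(0)=V\zeta$ and $u_2$ from $x(0)=0$ give the same output.

If (R) fails, take a nonzero $\zeta\in\ker a(Z)$. Then $u_1(k)=HZ^k\zeta$ has no switch, and we compare it with $u_2=0$.

**(iii)** By minimality of $d$, the matrix $\mathbf D_{d-1}$ has a kernel vector whose first block is nonzero. Starting from rest, apply its blocks at the times $k,\dots,k+d-1$, and continue without switches. This input has at most $md$ switches, and its output vanishes up to time $k+d-1$.

An estimator with delay below $d$ returns the same $\hat u(k)$ for this input as for the zero input. But $\varepsilon(k)=0$ in both cases, so (17) would require both estimates to be exact. ∎

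## Appendix E: Proof of Theorem 2

**(i)** The case $\delta=\infty$ is covered by Theorem 1. Otherwise, the computation in Appendix D gives $\Delta_N>b+1+\rho N\ge s+1$.

Apply Lemma 4(b) with $\mathbf h^\circ=\mathbf g(k)$ and $\mathbf h'=-\boldsymbol\eta(k)$. Take for $S$ the part of the sparse set that lies in the window. By (22), the error is at most $c\,\varepsilon(k)$ unless $|\ell(\mathbf g(k))|\le c\,\varepsilon(k)$ for one of finitely many forms $\ell$, each having coefficient $1$ at some $i\in S$.

Fix such a form, and condition on the noise and on all amplitudes except the $i$-th. Then $\varepsilon(k)$ is fixed and $\ell(\mathbf g(k))$ has a density bounded by $\Theta$. The conditional probability of the exceptional event is at most $2c\,\Theta\,\varepsilon(k)$. Taking expectations and summing over the forms proves the bound.

Without noise, $\varepsilon(k)=\alpha^k|x(0)|$ is summable, and the Borel–Cantelli lemma gives the last claim.

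**(ii)** The support of $g^\circ$ from Appendix D is $(\rho,b)$-sparse. Let $u_2$ be any admissible input on this set. Then $u_1=u_2+u^\circ$ is also admissible, because translation preserves independence and the density bound. With the initial states of Appendix D, the two outputs are identical. The difference $u_1-u_2$ is deterministic and does not tend to zero, so the two errors cannot both tend to zero in probability. ∎

## Appendix F: Proof of Theorem 3

We first derive (18). For a constant input $\bar u$ and no noise, $y$ satisfies the recurrence with characteristic polynomial $(z-1)\det(zI-A)$. Hence $y(0)=\dots=y(n)=0$ implies $y\equiv0$.

In that case, by Appendix A, $\bar u=F\bar A^kx(0)$ for all $k$, with $x(0)$ in the unobservable subspace of $(\bar C,\bar A)$. Let $\chi_0$ be the characteristic polynomial of $\bar A$ on that subspace. Then $\chi_0(1)\bar u=F\chi_0(\bar A)x(0)=0$. Since $1$ is not an invariant zero, $\bar u=0$.

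It follows that a constant input is a linear function of $n+1$ consecutive noise-free outputs, whatever the initial state. Write this function as $\sum_j\Lambda_jy(k-j)$. For a general input, expand it by (1) from time $k-n$. The coefficient of $x(k-n)$ vanishes and the coefficients of the inputs sum to $I$. This is (18).

Put $\mathcal E(k)=\hat u(k)-u(k)$. By (18) and (19),

$$
\tilde u(k)-u(k)=\mathcal E(k)-\sum_{j=0}^n\Gamma_j\mathcal E(k-j)+\omega_3(k).\tag{23}
$$

Since $\varepsilon(k-j)\le\alpha^{-j}\varepsilon(k)$, the bound (17) carries over to $\tilde u$.

If $\mathbf g(k)=0$, then (22) and Lemma 4(a) give $\mathcal E(k)=\psi(\eta_k)$, where $\psi$ is a fixed continuous function with $|\psi(\eta)|\le c|\eta|$. Extend the stationary process $\bar\omega$ to negative times. By (20), $\eta_k$ has the law of

$$
MA_s^{k-k_0}\Pi x(0)+\sum_{i=0}^kM_i\,\bar\omega(-i).
$$

This sequence converges almost surely. It is dominated by the integrable variable $c\big(|x(0)|+\sum_i\alpha^i|\bar\omega(-i)|\big)$. Hence $\bar\psi_k=\mathbb E\,\psi(\eta_k)$ converges.

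Under the stated absence of switches, $\mathbf g(k-j)=0$ for $0\le j\le n$. The expectation of (23) is then $\bar\psi_k-\sum_j\Gamma_j\bar\psi_{k-j}$. This does not depend on $u$, and it tends to zero because $\sum_j\Gamma_j=I$. Take $\gamma_k$ to be its norm. ∎

## Appendix G: Proof of Theorem 4

A pulse in one channel at one time has at most $r+1$ switches, so it belongs to $\mathcal U(\rho,b)$.

**(i)** With $x(0)=0$ and no noise, (17) makes the estimate exact for every pulse. Each $\hat u(k)$ depends linearly on finitely many input values, so it is exact for every input.

Take $\zeta\ne0$, $x(0)=V\zeta$ and $u(k)=HZ^k\zeta$. By superposition, the error equals the error for the same initial state and zero input, which is $O(\alpha^k)$. But the output is zero, so the error is $-u(k)$. This contradicts Lemma 1(b).

**(ii)** We differentiate the mean at zero, as in the Cramér–Rao arguments of [21]. Let $d'$ be the delay, and let $G(z)=\sum_{j\ge0}G_jz^{-j}$ be the transfer matrix. Write $\mathbb E_0$ for expectation when $u=0$, and put
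$$Q_{k,h}=\mathbb E_0\big[\hat u(k)v(k-h)^T\big],\qquad-d'\le h\le k.$$
By Bessel's inequality, $\sum_h\|Q_{k,h}\|_F^2$ is bounded uniformly in $k$. Along a subsequence, $Q_{k,h}\to Q_h$ for every $h$, and $\sum_h\|Q_h\|_F^2<\infty$.

Fix $j\ge-d'$ and a coordinate vector $e_i$. For large $k$, apply the pulse $\tau e_i$ at time $k-j$. The stacked output up to time $k+d'$ is $\tau\theta+\mathbf v$, where $\mathbf v$ is the stacked noise and $\|\theta\|_2$ does not depend on $k$. The mean of $\hat u(k)$ is

$$
\varphi_k(\tau)=\mathbb E_0\Big[\hat u(k)\exp\big(\tau\theta^T\mathbf v-\tfrac12\tau^2\|\theta\|_2^2\big)\Big].
$$

This is an entire function of $\tau$. By the Cauchy–Schwarz inequality, it is bounded by a constant times $\exp(|\tau|^2\|\theta\|_2^2/2)$, uniformly in $k$.

By hypothesis, $\varphi_k(\tau)\to\tau\mathbf 1\{j=0\}e_i$ for real $\tau$. Vitali's theorem gives $\varphi_k'(0)\to\mathbf 1\{j=0\}e_i$. Since $\varphi_k'(0)=\sum_{h=-d'}^jQ_{k,h}G_{j-h}e_i$, we obtain

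$$
\sum_{h=-d'}^jQ_hG_{j-h}=\mathbf 1\{j=0\}\,I\qquad(j\ge-d').
$$

The function $Q(z)=\sum_hQ_hz^{-h}$ is analytic for $|z|>1$. It satisfies $Q(z)G(z)=I$ for large $|z|$, and hence as a meromorphic identity on $|z|>1$.

Let $\lambda$ be an NMP zero. By minimality, it is a zero of the Smith–McMillan form of $G$. So there is a polynomial vector $\pi(z)$ with $\pi(\lambda)\ne0$ and $G(z)\pi(z)=O(|z-\lambda|)$. The Cauchy–Schwarz inequality gives $\|Q(t\lambda)\|=O((t-1)^{-1/2})$ as $t\downarrow1$. Therefore

$$
\pi(t\lambda)=Q(t\lambda)G(t\lambda)\pi(t\lambda)=O\big((t-1)^{1/2}\big),
$$

which contradicts $\pi(\lambda)\ne0$. ∎
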